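# Recombination Makes Pareto Optimization Faster than Greedy Selection on Planted High-Dimensional Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

PORSS solves subset selection by Pareto optimization with recombination, and POSS is its mutation-only predecessor. In this paper, we ask whether PORSS can find an optimal subset of $k$ out of $n$ items before the greedy algorithm has finished its $\Theta(kn)$ evaluations, and whether a change of mutation could do the same for POSS. We answer both questions for uniform recombination on a class of planted objectives, with $n$ large relative to $k$.

The class covers well-conditioned Gaussian sparse regression with $k$ relevant variables of comparable strength, a bounded noise-to-signal ratio, and at most $k/4$ correlated irrelevant variables. Suppose that there are $m\ge Ck^3\ln n$ samples, that $n\ge k^4m$, and that either all variables are independent or $k\le(\log_2 n)/5$. With high probability over the data, PORSS then needs $\Theta(n\log k)$ expected evaluations. A stronger mutation lowers this to $\Theta((n/k)\log k)$, which is fewer than the number of variables. POSS needs $\Omega(kn\log k)$ evaluations under every unbiased mutation that flips exactly one bit with probability $\Omega(1)$. Thus, recombination saves a factor $\Omega(k)$ with standard mutation and $\Omega(k^2)$ with the stronger one.

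## Introduction

Subset selection asks for at most $k$ of $n$ items that maximize an objective $f$. A central application is sparse regression, for which the greedy algorithm makes $\Theta(kn)$ evaluations and has an approximation guarantee (Das and Kempe 2011). Pareto optimization instead evolves a population that trades objective value against subset size. The POSS algorithm does so by mutation alone, and attains a guarantee of the same form in $O(k^2n)$ expected iterations (Friedrich and Neumann 2015; Qian, Yu, and Zhou 2015). Crawford (2021) obtained the guarantee in expectation, up to a loss $\epsilon$, with $O(kn\log(1/\epsilon))$ evaluations, and with $O(n\log(1/\epsilon))$ under biased selection. These bounds concern approximate solutions.

Qian, Bian, and Feng (2020) added recombination to obtain PORSS. Their general bound, $O(k^3n)$, uses only the iterations in which recombination changes nothing, and the advantage they prove is on a constructed example. Yet on several of their data sets with the most features, PORSS overtakes the greedy solution within the greedy algorithm's own running time. They relate the benefit of recombination to the number of bits in which an offspring differs from its parent.

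In this paper, we ask: *can PORSS provably beat the greedy algorithm in time, and could POSS do likewise by flipping a different number of bits?* For the regression instances described in the abstract, we prove the following bounds on the expected number of evaluations until the optimum is found.

| Algorithm | Evaluations |
|---|---|
| POSS, any unbiased mutation with one-bit probability $\Omega(1)$ | $\Omega(kn\log k)$ |
| Any selection among solutions of size below $2k$, unbiased mutation only | $\Omega(n\log k)$ |
| PORSS, uniform recombination and bit-wise mutation | $\Theta(n\log k)$ |
| PORSS, uniform recombination and mixed mutation (defined below) | $\Theta((n/k)\log k)$ |
| Any algorithm evaluating sets of size below $2k$, items randomly labeled | $\Omega(n/k)$ |

On some of these instances the greedy algorithm misses the optimum, so PORSS wins in both quality and time. The gain comes from the infeasible solutions that PORSS retains. Recombination makes a constant fraction of the population agree on the useful items, so that a constant fraction of all iterations can test new ones. It also removes the useless items that mutation inserts along the way.

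Speed-ups from recombination in multi-objective optimization, including exponential ones, are known on designed benchmarks (Doerr and Qu 2023; Dang, Opris, and Sudholt 2024; Opris 2026). The closest mechanism is that of the $(1+(\lambda,\lambda))$ GA, which uses crossover to repair a strong mutation (Doerr, Doerr, and Ebel 2015). Started at distance $k$, it solves OneMax in $O(\sqrt{nk})$ evaluations (Antipov, Buzdalov, and Doerr 2020), but for large $n$ its mutations far exceed the size limit $2k$. The idea that recombination frees good mutations from a bad background comes from population genetics (Peck 1994), and testing many items at once is group testing (Dorfman 1943). To our knowledge, no tight bound for PORSS, and no separation from POSS on a statistical model, has been published.

Specialized regression methods need fewer samples than we assume. For noiseless independent Gaussian designs, progressive stochastic greedy selection recovers the support with $O(n\log^2k)$ evaluations from $O(k\log n)$ samples (Hashemi, Vikalo, and de Veciana 2019). Our subject is what recombination contributes to a general-purpose algorithm.

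## Subset Selection

Let $V$ be a set of $n$ items. We identify subsets with bit strings, and write $x+v$ for $x\cup\{v\}$ and $x\oplus y$ for the symmetric difference. The problem is to maximize $f(x)$ subject to $|x|\le k$. A solution is *admissible* if $|x|\le 2k-1$. Throughout, $k\ge4$, $n\ge6k^2$ and $q=\lfloor k/4\rfloor\ge k/8$.

We study objectives in which a few items carry the signal and the rest give small spurious gains.

**Definition 1 (Planted Objective).** Let $\kappa\ge1$, $W\ge k$, $0<\tau\le1$ and $\Delta=1/(500\kappa^3)$. An objective $f$ is *$(\kappa,W,\tau)$-planted* if there are sets $O\subseteq A\subseteq V$ with $|O|=k$ and $|A|\le k+q$, and a monotone function $h$ with $h(x)=h(x\cap A)$, $h(\emptyset)=0$ and $h(O)=h(A)=W$, such that:

- **(P1)** $W-h(x)\ge|O\setminus x|$ for all $x$.
- **(P2)** $h(x\cup B_1\cup\dots\cup B_j)-h(x)\le\kappa\sum_i\big(h(x\cup B_i)-h(x)\big)$ for all sets $x,B_1,\dots,B_j$.
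- **(P3)** $h(x\cup y)-h(x\cap y)\le\kappa\big(2h(x\cup y)-h(x)-h(y)\big)$ for all $x,y$.
- **(P4)** $|f(x)-h(x)|\le\Delta$ for all admissible $x$.
- **(P5)** If $|x|\le2k-2$ and $O\not\subseteq x$, then at least $n/4$ items $v\notin x$ satisfy $f(x+v)\ge f(x)+\tau$.

By (P1) and (P4), $O$ is the unique optimum. We call $h$ *additive* if $h(x)=\sum_{v\in x}w_v$. In that case $w_v\ge1$ on $O$ and $w_v=0$ elsewhere. Lemma 6 below shows that the following model yields planted objectives when there are enough samples.

**Definition 2 (Gaussian Sparse Regression).** Let $O\subseteq A$ have the sizes above. The variables $(X_v)_{v\in A}$ are jointly Gaussian with mean 0, variance 1 and covariance matrix $\Sigma$, whose extreme eigenvalues are $0<\mu_-\le\mu_+$. The other variables and the noise $\varepsilon$ are standard normal, independent of each other and of $(X_v)_{v\in A}$. The response is
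$$Y=\sum\nolimits_{v\in O}\beta_vX_v+\sigma\varepsilon,$$
scaled so that $\mu_-\min_{v\in O}\beta_v^2=1$. Put $\kappa=\mu_+/\mu_-$ and $W=\beta^\top\Sigma\beta$, with $\beta_v=0$ outside $O$. Given $m$ independent samples, the objective is $R^2(x)=1-\mathrm{RSS}(x)/\mathrm{RSS}(\emptyset)$, where $\mathrm{RSS}(x)$ is the residual sum of squares of the least-squares fit on $x$.

## The POSS and PORSS Algorithms

Both algorithms start with the population $P=\{\emptyset\}$ and repeat the following step.

- **POSS** selects a member of $P$ uniformly at random and mutates it.
- **PORSS** selects two members $x,y$ uniformly with replacement, recombines them, and mutates the two offspring independently. We always use *uniform recombination*: both offspring receive $x\cap y$, and each item of $x\oplus y$ goes to one of them by an independent fair coin.

An inadmissible solution is discarded. An admissible one enters $P$ unless some member is at least as good in both $f$ and size, and strictly better in one. On entering, it removes the members that are no better in either. The algorithms only compare values, so a strictly increasing transformation of $f$ does not affect them. Let $T$ be the number of iterations until $O\in P$. An iteration costs one evaluation in POSS and two in PORSS.

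An *unbiased mutation* (Lehre and Witt 2012) draws a number $\ell$ with probability $p_\ell$ and flips a uniformly random set of $\ell$ bits. Write
$$\lambda(t)=\sum\nolimits_{\ell\le t}\ell\,p_\ell .$$

- **Bit-wise mutation**, the original operator, flips each bit with probability $1/n$. It has $p_0,p_1\ge1/4$ and $1/4\le\lambda(t)\le1$ for $t\ge1$.
- **Mixed mutation** takes $\ell=0$, $1$ or $q$ with probability $1/3$ each. It has $\lambda(q)=\lambda(6k)=\Theta(k)$.

The population always contains $\emptyset$ and at most one solution of each size, so $|P|\le2k$. Larger members have larger $f$. Define
$$g(s)=\max\{f(x):x\in P,\ |x|\le s\},\qquad G=g(2k-1),\qquad \Phi=\sum\nolimits_{s=0}^{2k-1}g(s).$$
No $g(s)$ ever decreases, and generating an admissible $z$ ensures $g(s)\ge f(z)$ for all $s\ge|z|$. On a planted objective, $\Phi$ grows by at most $2k(W+2\Delta)\le3kW$ in the whole run.

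The *drift* of a quantity is its expected increase in one iteration, given the past. For a nondecreasing quantity, the expected sum of the drifts up to time $T$ equals its expected total growth (cf. He and Yao 2001). We use this identity for both upper and lower bounds.

## Influence of Recombination

In this section and the next, $f$ is $(\kappa,W,\tau)$-planted. Let
$$U=\{x\in P: k+q\le|x|<k+3q\},\qquad \eta=1/(4\kappa).$$
All members of $U$ are infeasible. We call $P$ *coherent* if $G\le W-1+\Delta$ and
$$G-\eta\le h(x\cap y)\le h(x\cup y)\le G+\eta\quad\text{for all }x,y\in U.$$
In a coherent population no member contains $O$, and every recombination within $U$ gives offspring about as good as the best member. We show that an incoherent population improves at a rate independent of $n$.

**Lemma 1.** *If $O\notin P$ and $P$ is not coherent, then the drift of $\Phi$ under PORSS is at least $p_0\Delta/(4k^216^k)$.*

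*Proof.* Call $z$ *producible* if it is admissible and $x\cap y\subseteq z\subseteq x\cup y$ for some $x,y\in P$. As $|x\oplus y|<4k$, one iteration generates such a $z$ with probability at least $p_0/(4k^216^k)$. It therefore suffices to show that $P$ is coherent if
$$f(z)<g(|z|)+\Delta\quad\text{for every producible }z.\tag{1}$$

Since $\emptyset\in P$, every subset of a member is producible. Since $O\notin P$, we have $g(k)\le W-1+\Delta$, whereas $f(O)\ge W-\Delta$. By Eq. (1), no member contains $O$. Hence $G\le W-1+\Delta$.

Let $y^*$ be the largest member. The set $y^*\cap A$ has size at most $k+q$ and $f$-value at least $G-2\Delta$, so Eq. (1) gives $g(k+q)\ge G-3\Delta$. Thus every $x\in U$ satisfies $G-4\Delta\le h(x)\le G+\Delta$.

Take $x,y\in U$. As $|A|\le9q$, we can split $y\cap A$ into nine sets $B_i$ of size at most $q$. Each $x\cup B_i$ is producible, so $h(x\cup B_i)\le G+2\Delta$. By (P2), $h(x\cup y)-h(x)\le54\kappa\Delta$, and the same holds with $x$ and $y$ exchanged. By (P3), $h(x\cup y)-h(x\cap y)\le108\kappa^2\Delta$. Since $h(x)$ lies between these two values, both are within $112\kappa^2\Delta\le\eta$ of $G$. □

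For additive $h$, the next two lemmas remove the exponential factor.

**Lemma 2.** *Let $|x|<|y|<2k$, let $L$ be an additive set function, and let $v\in x\oplus y$. With probability at least $1/(6\sqrt k)$, recombining $x$ and $y$ gives an offspring $z$ with $|x|\le|z|\le|y|$ and*
$$L(z)\ge\big(L(x)+L(y)+|L(\{v\})|\big)/2.$$

*Proof.* Let $z,z'$ be the offspring and $d=|x\oplus y|<4k$. With probability at least $1/\sqrt{2d}$, the offspring $z$ receives exactly $\lfloor(d-1)/2\rfloor$ of the $d-1$ differing items other than $v$. Wherever $v$ goes, the sizes of $z$ and $z'$ then differ by 1 if $d$ is odd, and by at most 2 if $d$ is even. The positive integer $|y|-|x|$ has the parity of $d$, and $|z|+|z'|=|x|+|y|$. So both sizes lie in $[|x|,|y|]$.

For at least one of the two placements of $v$, we have $|L(z)-L(z')|\ge|L(\{v\})|$. Since $L(z)+L(z')=L(x)+L(y)$, one offspring then has the required value. The probability is at least $1/(2\sqrt{8k})\ge 1/(6\sqrt k)$. □

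**Lemma 3.** *Let $h$ be additive. If $O\notin P$ and $P$ is not coherent, then the drift of $\Phi$ under PORSS is at least $p_0/(192k^{5/2})$.*

*Proof.* Consider the upper concave hull of the points $(|x|,f(x))$ for $x\in P$. Let its vertices be $x^0=\emptyset,x^1,\dots,x^r$, and its slopes be $\theta_1>\dots>\theta_r>0$. Then $f(x^r)=G$.

*Case 1: some $v\in x^{i-1}\oplus x^i$ has $|w_v-\theta_i|\ge1/2$.* Let $M$ be the common value of $f(x)-\theta_i|x|$ at $x^{i-1}$ and $x^i$. Then $g(s)\le M+\theta_is$ for all $s$. Apply Lemma 2 to this pair with $L(z)=h(z)-\theta_i|z|$. The resulting offspring satisfies
$$f(z)\ge M+\theta_i|z|+1/4-2\Delta\ge g(|z|)+1/8.$$

Suppose that Case 1 does not hold. Then the endpoints of an edge with slope at least $1/2$ differ only inside $O$, and those of an edge with smaller slope differ only outside $O$. Let $b$ be the last vertex reached by edges of slope at least $1/2$, with $b=\emptyset$ if there are none. It follows that $b\subseteq O$ and $x^r\cap O=b$. In particular, $|G-h(b)|\le\Delta$.

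*Case 2: some $x\in P$ with $|x|>|b|$ has $x\cap O\ne b$.* As $f(x)>f(b)$, we have $h(x)\ge h(b)-2\Delta$. Apply Lemma 2 to $b$ and $x$, with $L=h$ and $v\in O\cap(b\oplus x)$. The resulting offspring satisfies
$$f(z)\ge h(b)+1/2-2\Delta\ge G+1/8.$$

In either case the drift is at least $\frac1{4k^2}\cdot\frac1{6\sqrt k}\cdot p_0\cdot\frac18$.

If neither case holds, then $h(x\cap y)=h(x\cup y)=h(b)$ for all $x,y\in U$. Moreover $b\ne O$ because $b\in P$, so $G\le W-1+\Delta$. Thus $P$ is coherent, contrary to the assumption. □

## Theoretical Analysis

We first show that the spurious gains in (P5) fill the population. Call a size $s\in\{1,\dots,2k-1\}$ *vacant* if no member has size $s$ and the largest member of smaller size does not contain $O$.

**Lemma 4.** *If $s$ is vacant, then the drift of $g(s)$ is at least $p_1\tau/(4|P|)$ under POSS, and at least $p_1\tau/(4|P|^2)$ under PORSS.*

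*Proof.* Let $x$ be the largest member of size below $s$, so that $g(s)=f(x)$. POSS selects $x$ with probability $1/|P|$. PORSS selects it twice with probability $1/|P|^2$, and recombination then returns $x$. With probability at least $p_1/4$, mutation flips a single bit and adds one of the items in (P5). This raises $g(s)$ by at least $\tau$. □

Next, a coherent and well-filled population makes progress in proportion to the mutation strength. Let $\Psi=-\ln(W+1+\Delta-G)$. It is nondecreasing and lies in $[-\ln(W+2),0]$.

**Lemma 5.** *If $P$ is coherent and $|U|\ge q$, then the drift of $\Psi$ under PORSS is at least $\lambda(q)/(3072\kappa n)$.*

*Proof.* Both parents come from $U$ with probability at least $(q/(2k))^2\ge1/256$. Condition on such parents and on the outcome of recombination. Let $z$ be the smaller offspring. Then $|z|<k+3q$ and $|h(z)-G|\le\eta$. Put $D=W-h(z)$. Coherence gives $D>0$, so $O\not\subseteq z$, and (P1) gives $D\ge|O\setminus z|\ge1$.

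Fix $1\le\ell\le q$ and $v\in O\setminus z$. A mutation of $\ell$ bits flips $v$ and no other item of $A$ with probability at least
$$\frac\ell n\Big(1-\frac{(\ell-1)(|A|-1)}{n-1}\Big)\ge\frac{\ell}{2n}.$$
The result is admissible and has $f$-value at least $h(z+v)-\Delta$. These events are disjoint for different $v$. By (P2) applied to singletons,
$$\sum_{v\in O\setminus z}\big(h(z+v)-\Delta-G\big)\ge\frac D\kappa-|O\setminus z|(\eta+\Delta)\ge\frac D{2\kappa}.$$
The sum of the positive parts is no smaller, so $G$ increases in expectation by at least $\lambda(q)D/(4\kappa n)$.

Finally, $W+1+\Delta-G\le D+1+\Delta+\eta\le3D$. Hence $\Psi$ increases by at least $1/(3D)$ times the increase of $G$. Multiplying the factors proves the lemma. □

**Theorem 1.** *On a $(\kappa,W,\tau)$-planted objective, PORSS with uniform recombination and any unbiased mutation with $p_0,p_1>0$ satisfies*
$$\frac{n\ln k}{4\lambda(6k)}\le\mathbb E[T]\le\frac{3072\,\kappa n\ln(W+2)}{\lambda(q)}+O\Big(\frac{R}{p_0}+\frac{k^2W}{p_1\tau}\Big),$$
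*where $R=\kappa^3k^316^kW$ in general, and $R=k^{7/2}W$ if $h$ is additive.*

*Proof.* Each iteration that starts with $O\notin P$ is of one of three types.

1. $P$ is not coherent. Since $\Phi$ grows by at most $3kW$, Lemma 1 or Lemma 3 bounds the expected number of these iterations by $O(R/p_0)$.
2. $P$ is coherent and $|U|<q$. At least $q$ of the $2q$ sizes defining $U$ are then vacant. By Lemma 4, $\Phi$ has drift at least $p_1\tau/(128k)$. The expected number of these iterations is at most $384k^2W/(p_1\tau)$.
3. $P$ is coherent and $|U|\ge q$. By Lemma 5, their expected number is at most $3072\kappa n\ln(W+2)/\lambda(q)$.

Summing gives the upper bound.

For the lower bound, an offspring of recombination has size below $4k$, so flipping more than $6k$ bits makes it inadmissible. Call an item of $O$ *untouched* until a mutation with $\ell\le6k$ flips it. No member of $P$ contains an untouched item.

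With $r$ untouched items, consider $H_r=\sum_{i=1}^r1/i$. Reveal the flips of a mutation with $\ell\le 6k$ one at a time. Each is uniform over at least $n/2$ positions, so it lowers $H_r$ by $1/r$ with probability at most $2r/n$. One iteration thus lowers $H_r$ by at most $4\lambda(6k)/n$ in expectation, and $H_r$ must fall from $H_k\ge\ln k$ to 0. □

We now turn to mutation alone. The second bound below is in the spirit of Lehre and Witt (2012). The first gains a factor $k$ from a large population, an approach that Doerr, Krejca, and Opris (2025) used on benchmark functions.

**Theorem 2.** *Let $f$ be $(\kappa,W,\tau)$-planted. Allow the distribution of $\ell$ in an unbiased mutation to depend on the parent and on the whole history.*

*(a) If $\ell=1$ always has probability at least $p_1>0$, then POSS satisfies*
$$\mathbb E[T]\ge\frac{kn}{96}\ln\Big(1+\frac k3\Big)-\frac{12kW}{p_1\tau}.$$
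*If, in addition, $h$ is additive, then $\mathbb E[T]=O(nW\log W/p_1)$.*

*(b) Any algorithm that starts from $\emptyset$, and creates each solution by such a mutation of an earlier admissible solution, needs at least $(n/48)\ln(1+k/3)$ expected steps to generate $O$.*

*Proof.* The upper bound in (a) is proved in the supplementary material. For the lower bounds, we may assume $\mathbb E[T]<\infty$.

Let $d(x)=|x\oplus O|$. For $0\le r\le k$, let $u_r$ be the least value of $|x\setminus O|$ over the admissible solutions seen so far with $|O\setminus x|\le r$, or $\infty$ if there are none. Define
$$d_r=r+u_r,\qquad Z=\sum\nolimits_{r=0}^k2^{-d_r},$$
where terms with $d_r=\infty$ are omitted from all sums. Then $Z$ is nondecreasing, starts at $2^{-k}$, stays below 2, and is at least 1 once $O$ has been generated.

*One mutation.* Flip $\ell$ bits of an earlier admissible $x$. Put $d=d(x)$, so that $d\le3k\le n/8$. Suppose that $j$ of the flips lie in $x\oplus O$. If $j=0$, neither $|O\setminus x|$ nor $|x\setminus O|$ decreases, and $Z$ is unchanged. Otherwise the new solution has distance $d+\ell-2j$ from $O$, and summing over $r$ shows that $Z$ grows by at most $2\cdot2^{-(d+\ell-2j)}$. The value $j$ has probability at most $\binom\ell j(d/n)^j$. For every $\ell$, the expected increase of $Z$ is therefore at most
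$$2^{1-d-\ell}\Big(\Big(1+\frac{4d}n\Big)^\ell-1\Big)\le\frac{4d}{n}\,2^{-d}\,\ell\Big(\frac34\Big)^{\ell-1}\le\frac{8d}{n}\,2^{-d}.\tag{2}$$

*Summing over the population.* Members that miss exactly $r$ items of $O$ have distinct sizes. Hence they have distinct distances from $O$, all at least $d_r$. So
$$\sum_{x\in P}d(x)2^{-d(x)}\le\sum_r\sum_{i\ge0}(d_r+i)2^{-d_r-i}=2\sum_r(d_r+1)2^{-d_r}.$$
Jensen's inequality with weights $2^{-d_r}/Z$, together with $d_r\ge r$, gives
$$\sum_r\frac{2^{-d_r}}{Z}\,d_r\le2\log_2\Big(\frac1Z\sum_r2^{-d_r/2}\Big)\le2\log_2\frac4Z .$$
Consequently,
$$\sum\nolimits_{x\in P}d(x)2^{-d(x)}\le6Z\ln(8/Z).\tag{3}$$

By Eqs. (2) and (3), the drift of $Z$ under POSS is at most $48Z\ln(8/Z)/(n|P|)$. The function $\varphi(Z)=-\ln\ln(8/Z)$ is increasing and concave on $(0,2]$, with derivative $1/(Z\ln(8/Z))$. Its drift is thus at most $48/(n|P|)$. Since $\varphi(1)-\varphi(2^{-k})=\ln(1+k/3)$, the populations $P_t$ satisfy
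$$\mathbb E\Big[\sum\nolimits_{t<T}\frac1{|P_t|}\Big]\ge\frac n{48}\ln\Big(1+\frac k3\Big).\tag{4}$$
Eq. (3) also holds with $P$ replaced by any single earlier admissible solution. The same argument therefore proves (b).

*Small populations.* If $|P|\le k/2$, at least $k/2$ of the sizes $1,\dots,k$ are vacant. By Lemma 4, whose proof only uses the lower bound $p_1$, the drift of $\Phi$ is then at least $kp_1\tau/(8|P|)$. These iterations contribute at most $24W/(p_1\tau)$ to the left side of Eq. (4). Every other iteration contributes at most $2/k$. Rearranging proves the lower bound in (a). □

The size limit restricts every algorithm, with or without recombination.

**Proposition 1.** *Relabel the items of a planted objective by a uniformly random permutation. Any algorithm that accesses $f$ only by evaluating admissible sets needs at least $n/(4k)$ expected evaluations to evaluate $O$.*

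*Proof.* List the labels in order of first appearance in a query, followed by the unused ones. The answers so far depend only on the items behind the labels already listed, so the listed items form a uniformly random permutation. The last item of $O$ has expected position $k(n+1)/(k+1)\ge n/2$. Each query adds fewer than $2k$ labels. □

## Application to Sparse Regression

The next lemma is proved in the supplementary material. Its eigenvalue estimates follow the approach of Das and Kempe (2011).

**Lemma 6.** *In Definition 2, let $\Lambda=W+\sigma^2$ and $m\ge75k(\Lambda/\Delta)^2\ln n$. With probability at least $1-2n^{-k}-n^{2k}e^{-n/32}$, the function $f(x)=\Lambda-\mathrm{RSS}(x)/m$ is $(\kappa,W,1/(80m))$-planted. If $\Sigma=I$, then $h$ is additive.*

**Theorem 3.** *In Definition 2, let $k\to\infty$ with $\kappa=O(1)$ and $W+\sigma^2=O(k)$. Suppose that $m\ge Ck^3\ln n$ for a sufficiently large constant $C$, that $n\ge k^4m$, and that either $\Sigma=I$ or $k\le(\log_2n)/5$. With probability $1-o(1)$ over the data, the expected number of evaluations until the optimum is found is:*

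1. *$\Theta(n\log k)$ for PORSS with uniform recombination and bit-wise mutation;*
2. *$\Theta((n/k)\log k)$ for PORSS with uniform recombination and mixed mutation;*
3. *$\Omega(kn\log k)$ for POSS with any unbiased mutation with $p_1=\Omega(1)$, and $\Theta(kn\log k)$ if also $\Sigma=I$.*

*Proof.* The function $f$ of Lemma 6 is an increasing affine function of $R^2$. With probability $1-o(1)$ it is planted, with $W=\Theta(k)$ and $\tau=1/(80m)$.

In Theorem 1, we have $k^2W/\tau=O(k^3m)=O(n/k)$. If $\Sigma=I$, then $R=O(k^{9/2})=O(n/k)$. If $k\le(\log_2n)/5$, then $R=O(k^4n^{4/5})=O(n/k)$. Claims 1 and 2 follow by inserting the values of $\lambda$. Claim 3 follows from Theorem 2(a), whose subtracted term is $O(k^2m)=o(n)$. □

**Remark 1.** The greedy algorithm can fail under these assumptions. Let $k\le(\log_2n)/5$, and let the variables in $O$ be independent with a common coefficient $\beta_0$. Add one variable $(X_1+X_2+\xi)/\sqrt3$ to $A$, where $1,2\in O$ and $\xi$ is an independent standard normal. The extreme eigenvalues are $1\pm\sqrt{2/3}$, so $\kappa<10$. The added variable explains variance $4\beta_0^2/3$, while any other explains at most $\beta_0^2$. Since $\beta_0^2\ge1$, (P4) forces the greedy algorithm to select it first, and thus to miss the optimum.

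**Remark 2.** For a power law $p_\ell\propto(\ell+1)^{-\alpha}$ with fixed $1<\alpha<2$ (cf. Doerr et al. 2017), both $\lambda(q)$ and $\lambda(6k)$ are $\Theta(k^{2-\alpha})$. In the setting of Theorem 3, PORSS then takes $\Theta(nk^{\alpha-2}\log k)$ evaluations, while POSS still takes $\Omega(kn\log k)$. The advantage of recombination here lies in which bits it changes, and changing how many bits are flipped does not reproduce it. Theorem 2 does not cover biased operators that favor deletions (Jansen and Sudholt 2010).

## Conclusion

On planted objectives with $n$ large relative to $k$, uniform recombination makes the speed of Pareto optimization proportional to its mutation strength, up to the size limit. For the regression instances of Theorem 3, PORSS is asymptotically faster than the greedy algorithm and POSS is asymptotically slower. With mixed mutation, PORSS is within a factor $O(\log k)$ of the lower bound for all algorithms that respect the same size limit.

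The results are asymptotic, and our requirements on $m$ and $n$ are not met by the data sets of Qian, Bian, and Feng (2020). We leave open the case of one-point recombination, the case of $O(k\log n)$ samples, and whether the factor $16^k$ can be removed for correlated variables.

## References

Antipov, D.; Buzdalov, M.; and Doerr, B. 2020. First steps towards a runtime analysis when starting with a good solution. arXiv:2006.12161.

Crawford, V. G. 2021. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. In *IJCAI'21*. arXiv:1908.01230.

Dang, D.-C.; Opris, A.; and Sudholt, D. 2024. Crossover can guarantee exponential speed-ups in evolutionary multi-objective optimisation. *Artificial Intelligence* 330. arXiv:2301.13687.

Das, A., and Kempe, D. 2011. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML'11*, 1057–1064.

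Doerr, B.; Doerr, C.; and Ebel, F. 2015. From black-box complexity to designing new genetic algorithms. *Theoretical Computer Science* 567:87–104.

Doerr, B.; Krejca, M. S.; and Opris, A. 2025. Tight runtime guarantees from understanding the population dynamics of the GSEMO multi-objective evolutionary algorithm. In *IJCAI'25*.

Doerr, B.; Le, H. P.; Makhmara, R.; and Nguyen, T. D. 2017. Fast genetic algorithms. In *GECCO'17*, 777–784.

Doerr, B., and Qu, Z. 2023. Runtime analysis for the NSGA-II: Provable speed-ups from crossover. In *AAAI'23*. arXiv:2208.08759.

Dorfman, R. 1943. The detection of defective members of large populations. *Annals of Mathematical Statistics* 14(4):436–440.

Friedrich, T., and Neumann, F. 2015. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation* 23(4):543–558.

Hashemi, A.; Vikalo, H.; and de Veciana, G. 2019. Progressive stochastic greedy sparse reconstruction and support selection. arXiv:1907.09064.

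He, J., and Yao, X. 2001. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence* 127(1).

Jansen, T., and Sudholt, D. 2010. Analysis of an asymmetric mutation operator. *Evolutionary Computation* 18(1):1–26.

Laurent, B., and Massart, P. 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28(5):1302–1338.

Lehre, P. K., and Witt, C. 2012. Black-box search by unbiased variation. *Algorithmica* 64(4):623–642.

Opris, A. 2026. On the impact of crossover in many-objective optimization: A runtime analysis of NSGA-III. arXiv:2605.11201.

Peck, J. R. 1994. A ruby in the rubbish: Beneficial mutations, deleterious mutations and the evolution of sex. *Genetics* 137(2):597–606.

Qian, C.; Bian, C.; and Feng, C. 2020. Subset selection by Pareto optimization with recombination. In *AAAI'20*.

Qian, C.; Yu, Y.; and Zhou, Z.-H. 2015. Subset selection by Pareto optimization. In *NIPS'15*.

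## Supplementary Material

**Proof of the upper bound in Theorem 2(a).** Let $x$ maximize $f(x)-|x|/2$ over $P$, and let $M$ be the maximum. It never decreases. While $O\notin P$, the quantity
$$D=\sum\nolimits_{v\in x\oplus O}|w_v-1/2|=(W-k/2)-(h(x)-|x|/2)$$
lies in $[1/2,2W]$. Flipping a single $v\in x\oplus O$ raises $M$ by at least $|w_v-1/2|-2\Delta\ge|w_v-1/2|/2$, provided that the result is admissible.

If $|x|<2k-1$, all these flips are admissible, and their gains sum to at least $D/2$. Otherwise $x$ has at least $k-1$ items outside $O$, and the gains from deleting them sum to at least $k/8$. In both cases the sum is at least $Dk/(16W)$. Each flip occurs with probability at least $p_1/(2kn)$, so $M$ has drift at least $p_1D/(32nW)$.

Put $N=W-k/2+1+\Delta-M$. Then $1\le N\le D+1+2\Delta\le4D$. Hence $-\ln N$ has drift at least $p_1/(128nW)$, and it grows by at most $\ln(W+2)$ in total. □

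**Proof of Lemma 6.** Let $h(x)$ be the population variance of $Y$ explained by the variables in $x$:
$$h(x)=W-\min\{(\beta-\alpha)^\top\Sigma(\beta-\alpha):\operatorname{supp}\alpha\subseteq x\cap A\}.$$
This function is monotone, depends only on $x\cap A$, and has $h(\emptyset)=0$ and $h(O)=h(A)=W$. If $\Sigma=I$, then $h(x)=\sum_{v\in x\cap O}\beta_v^2$.

*(P1).* We have $W-h(x)\ge\mu_-\|\beta_{O\setminus x}\|^2\ge|O\setminus x|$. In particular, $W\ge k$.

*(P2).* Let $\rho$ be the population residual of $Y$ given $x$, and let $c_v=\operatorname{Cov}(\rho,X_v)$. Then $c$ vanishes on $x$ and outside $A$. For any set $B$,
$$h(x\cup B)-h(x)=\max\{2c^\top\alpha-\alpha^\top\Sigma\alpha:\operatorname{supp}\alpha\subseteq(x\cup B)\cap A\},$$
which lies between $\|c_B\|^2/\mu_+$ and $\|c_B\|^2/\mu_-$. Now use $\|c_{B_1\cup\dots\cup B_j}\|^2\le\sum_i\|c_{B_i}\|^2$.

*(P3).* Let $S=x\cup y$, and let $\alpha$ be the population regression vector on $S$. For $z\subseteq S$, Pythagoras' theorem gives
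$$h(S)-h(z)=\min\{(\alpha-\alpha')^\top\Sigma(\alpha-\alpha'):\operatorname{supp}\alpha'\subseteq z\cap A\},$$
which lies between $\mu_-\|\alpha_{S\setminus z}\|^2$ and $\mu_+\|\alpha_{S\setminus z}\|^2$. Now use that $S\setminus(x\cap y)$ is the disjoint union of $S\setminus x$ and $S\setminus y$.

*(P4).* Fix an admissible $x$. Its population residual is Gaussian with variance $\Lambda-h(x)$, and is independent of the variables in $x$. So $\mathrm{RSS}(x)$ is distributed as $(\Lambda-h(x))\chi^2_{m-|x|}$.

We use the bound $\Pr(|\chi^2_d-d|>2\sqrt{dt}+2t)\le2e^{-t}$ (Laurent and Massart 2000), with $t=3k\ln n$. Since $2k\le t\le m$, with probability at least $1-2n^{-3k}$,
$$|f(x)-h(x)|\le\Lambda\,\frac{2k+2\sqrt{mt}+2t}{m}\le5\Lambda\sqrt{t/m}\le\Delta .$$
There are at most $n^{2k}$ admissible sets, so (P4) fails with probability at most $2n^{-k}$.

*(P5).* Fix $x$ with $|x|\le2k-2$ and $O\not\subseteq x$. Condition on the responses and on the sample columns in $x\cup A$. This fixes the sample residual $u$, which is nonzero almost surely. At least $3n/4$ columns $a_v$ remain, and they are independent standard Gaussian vectors.

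For each of them, $\langle u,a_v\rangle^2\ge\|u\|^2/4$ has probability above $0.6$, and $\|a_v\|^2\le10m$ has probability at least $0.9$ by Markov's inequality. Both hold with probability at least $1/2$. By Hoeffding's inequality, both hold for at least $n/4$ columns, except with probability $e^{-n/32}$.

Adding such a column lowers the residual sum of squares by at least $\langle u,a_v\rangle^2/\|a_v\|^2\ge\mathrm{RSS}(x)/(40m)$. When (P4) holds, (P1) gives $\mathrm{RSS}(x)/m=\Lambda-f(x)\ge1/2$. So $f$ rises by at least $1/(80m)$. A union bound over $x$ completes the proof. □
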